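# Metric Entropy and a Generalization Dichotomy for Graph Neural Networks on Attributed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the covering numbers of the space of attributed graphs under the DIDM mover's distance. These numbers govern the generalization theorem of Rauchwerger, Jegelka and Levie, and were only known to be finite. For depth $L$ and attributes in $\mathbb R^p$, the covering number at scale $\epsilon$ is a tower of $L+1$ exponentials topped by $\Theta(\epsilon^{-p})$. Consequently, Lipschitz functions generalize from $N$ samples at the rate $(\log^{(L+1)}N)^{-1/p}$, with $L+1$ nested logarithms, and no learning rule is faster. Our estimates hold for all $L$ and $N$, up to a factor exponential in $L$. They show that graphs gain a factor $\sqrt{\min(L,\log^*N)!}$ over general distributions of iterated degree measures. We then decide, for every norm on the hidden features, whether message passing networks of unrestricted width do better than arbitrary Lipschitz functions. If the norm has trivial Rademacher type, they do not. Otherwise their rate is $(\log N)^{-(1-1/\sigma)+o(1)}$ at every depth, where $\sigma>1$ is the type index of the norm.

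## 1 Introduction

Message passing graph neural networks (MPNNs) apply one set of parameters to graphs of every size. It is therefore natural to seek generalization guarantees that depend neither on the size of the graphs nor on their distribution. A successful approach is to place all graphs in a compact space on which MPNNs are Lipschitz continuous, and to bound the generalization error by covering that space.

Levie (2023) carried this out with the cut distance. Its covering numbers are at most doubly exponential, which gives the rate $(\log\log N)^{-1/2}$ for functions that are Lipschitz in it. However, it separates graphs that no MPNN can distinguish. Distances that follow message passing more closely compare computation trees by nested optimal transport (Chen et al., 2022; Chuang and Jegelka, 2022; Böker et al., 2023). Building on Grebík and Rocha (2022), Rauchwerger et al. (2024) represented an attributed graph by a *distribution of iterated degree measures* (DIDM) and introduced the *DIDM mover's distance*. Under this distance the input space is compact, and MPNNs are Lipschitz and separate points. Their generalization theorem bounds the error of all bounded Lipschitz hypotheses by a multiple of
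$$\xi^{-1}(N),\qquad \xi(\epsilon)=\epsilon^{-2}\kappa(\epsilon)^2\log\kappa(\epsilon),$$
where $\kappa$ is the covering number.

This bound tends to zero, but it gives no rate, since $\kappa$ was unknown. Its authors suggested that the space of attributed graphons might have smaller covering numbers than the space of all DIDMs. Rauchwerger and Levie (2025) improved the dependence of such bounds on $\kappa$. Amran et al. (2026, Appendix N.2) extended the theory to sparse graphs, and list an explicit bound on $\kappa$ as open in both the dense and the sparse case.

In this work, we solve this problem and characterize when the resulting rate is the true rate of MPNNs.

**Contributions.**

- We give matching upper and lower bounds on the covering numbers of both spaces (Theorem 1). At fixed depth the two towers have the same height, but graphons gain a factor in the radius that is superexponential in the depth.
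- We make the generalization theorem explicit and prove that its rate is minimax optimal for its hypothesis class, already on finite simple graphs (Theorem 2).
- We prove a dichotomy for MPNNs of unrestricted width (Theorem 3). For feature norms such as $\ell_1$ and $\ell_\infty$, all $L+1$ logarithms are necessary. For every norm of nontrivial type, only one remains, and we determine its exponent.

**Earlier techniques.** That passing from a space to its measures exponentiates covering numbers is well known (Bolley et al., 2007; Kloeckner, 2012). Our upper bound for graphons uses the energy argument of Szemerédi (1978). Our lower bound is in the spirit of the tower constructions of Gowers (1997), Fox and Lovász (2017), and Garbe and Hladký (2024), and it keeps edge weights bounded with the complex Riesz product of Salem and Zygmund (1947). Type is known to govern the learning of linear functionals (Gurvits, 2001). Our upper bound under nontrivial type combines Maurey's sampling method (see Carl et al., 1999) with multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), nested as in multilevel Picard schemes (E et al., 2021).

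## 2 Background

**Basic Notation.** Fix $p\ge1$ and $r>0$, and let $\mathbb B\subset\mathbb R^p$ be the closed Euclidean ball of radius $r$. Throughout, $L\ge1$ and $N\ge2$. The letter $C$ denotes constants that depend only on $p,r$ and may change from line to line. We write $a\approx b$ if $C^{-L}b\le a\le C^Lb$.

Define towers and truncated iterated logarithms by
$$T_0(x)=x,\quad T_{j+1}(x)=2^{T_j(x)},\qquad \log^{(0)}N=N,\quad \log^{(j+1)}N=\max\{1,\log_2\log^{(j)}N\}.$$
Then $N\le T_j(\log^{(j)}N)$, with equality if $\log^{(j)}N>1$. Let $\log^*N$ be the least $j$ with $\log^{(j)}N=1$.

**Iterated Degree Measures.** Let $\mathscr M_{\le1}$ and $\mathscr P$ denote Borel measures of mass at most one and exactly one. For measures with masses $\|\mu\|\le\|\nu\|$, put
$$\mathbf{OT}_d(\mu,\nu)=\mathbf{OT}_d(\nu,\mu)=\inf_\pi\int d\,\mathrm d\pi+\|\nu\|-\|\mu\|,$$
where $\pi$ has first marginal $\mu$ and second marginal at most $\nu$. Let $\mathcal H^0=\mathbb B$, with the Euclidean distance $d_0$, and
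$$\mathcal H^{t+1}=\mathcal H^t\times\mathscr M_{\le1}(\mathcal H^t),\qquad d_{t+1}\big((\alpha,\mu),(\alpha',\mu')\big)=d_t(\alpha,\alpha')+\mathbf{OT}_{d_t}(\mu,\mu').$$
These spaces are compact in the product and weak$^*$ topologies. The space of DIDMs is $(\mathscr P(\mathcal H^L),\mathbf{OT}_{d_L})$.

**Graphon-Signals.** A graphon-signal consists of a symmetric Borel function $W:[0,1]^2\to[0,1]$ and a Borel function $f:[0,1]\to\mathbb B$. Attributed graphs are identified with step graphon-signals. We write $Wh(x)=\int W(x,y)h(y)\,\mathrm dy$, and set
$$\gamma_0=f,\qquad\gamma_{t+1}(x)=\big(\gamma_t(x),\,(\gamma_t)_*(W(x,y)\,\mathrm dy)\big).$$
Let $\Gamma_L$ be the law of $\gamma_L(x)$ for uniform $x$. The DIDM mover's distance on the space $\mathcal{WL}$ of graphon-signals is $\delta^L=\mathbf{OT}_{d_L}(\Gamma_L,\Gamma'_L)$. It is nondecreasing in $L$. Below, $\mathcal X$ is either $\mathscr P(\mathcal H^L)$ or $(\mathcal{WL},\delta^L)$.

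These are the definitions of Rauchwerger et al. (2024). Note that $\mathbf{OT}_d$ can violate the triangle inequality when the diameter exceeds $2$: pass between two point masses through the zero measure. Our statements concern the distances as defined, and our proofs use an equivalent metric (Lemma 2).

**Message Passing Neural Networks.** Let $E$ be an infinite-dimensional real Banach space. A network in $\Theta_L(E)$ consists of finite-dimensional subspaces $V_0,\dots,V_L\subset E$, of arbitrary dimensions, and maps
$$\varphi_0:\mathbb R^p\to V_0,\qquad\varphi_t:V_{t-1}^2\to V_t,\qquad\psi:V_L\to\mathbb R.$$
All maps are $1$-Lipschitz, with the sum norm on $V_{t-1}^2$, and their values at zero have norm at most $1$. The features and the output are
$$\mathfrak h_0=\varphi_0,\qquad\mathfrak h_{t+1}(\alpha,\mu)=\varphi_{t+1}\Big(\mathfrak h_t(\alpha),\int\mathfrak h_t\,\mathrm d\mu\Big),\qquad\mathfrak M(\nu)=\psi\Big(\int\mathfrak h_L\,\mathrm d\nu\Big).$$
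At $\nu=\Gamma_L$ this is the usual MPNN with normalized sum aggregation and mean pooling. Other bounds on the Lipschitz constants and biases reduce to these by rescaling, at the cost of a width-independent factor in the output. Rauchwerger et al. (2024) use $E=\ell_2$.

**Rademacher Type.** The space $E$ has *type* $\sigma\in[1,2]$ if, for some constant $\tau_E$, all independent centered $E$-valued random variables satisfy
$$\mathbb E\Big\|\sum_iY_i\Big\|^\sigma\le\tau_E^\sigma\sum_i\mathbb E\|Y_i\|^\sigma.\tag{1}$$
This is equivalent to the definition by random signs (Ledoux and Talagrand, 1991, Chapter 9). The *type index* $\sigma(E)$ is the supremum of these $\sigma$. For example, $\sigma(\ell_s)=\min(s,2)$ for $1\le s<\infty$, and $\sigma(\ell_\infty)=1$. The theorem of Maurey and Pisier (1976) states that, for $\sigma=\sigma(E)$ and every $m$, there are $v_1,\dots,v_m\in E$ with
$$\tfrac12\|a\|_\sigma\le\Big\|\sum_ia_iv_i\Big\|\le\|a\|_\sigma\qquad(a\in\mathbb R^m).\tag{2}$$

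## 3 The Size of the Space of Attributed Graphs

Let $e_N(\mathcal X)$ be the infimum of all $\epsilon$ such that $N$ sets of diameter at most $\epsilon$ cover $\mathcal X$. With $J=\min(L,\log^*N)$, define
$$\rho(N)=\begin{cases}(\log^{(L+1)}N)^{-1/p},&\mathcal X=\mathscr P(\mathcal H^L),\\[2pt](\log^{(L+1)}N)^{-1/p}\big/\sqrt{J!},&\mathcal X=\mathcal{WL}.\end{cases}$$

**Theorem 1 (Metric entropy).** *For both spaces, all $L\ge1$ and all $N\ge2$, we have $e_N(\mathcal X)\approx\rho(N)$.*

The proof is in Appendices B and C. Each level of measures adds one exponential. The factorial appears because a single bounded kernel has to carry all $J$ levels. Their contributions to the kernel are orthogonal, so a typical level has amplitude at most $J^{-1/2}$, and these amplitudes multiply along the computation tree.

By Lemma 2, balls of radius $\epsilon$ have diameter at most $C^L\epsilon$. This gives the covering numbers.

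**Corollary 1.** *Fix $L$. For both spaces, $\log^{(L+1)}\kappa(\epsilon)=\Theta(\epsilon^{-p})$ as $\epsilon\to0$.*

The same holds for every set of DIDMs that contains those of graphon-signals. It thus applies to the sparse graph limits of norm at most one of Amran et al. (2026), whose attribute cube lies between two balls. For $L\ge2$, the DIDM mover's distance has much larger covering numbers than the cut distance, although its topology is coarser.

## 4 MPNNs and Their Relation to the Feature Norm

Let $\mathrm{Lip}(\mathcal X)$ be the set of $1$-Lipschitz functions $\mathcal X\to[-1,1]$, and put $R_t=2^t(r+2)$. The Lipschitz bound of Rauchwerger et al. (2024) holds in every norm.

**Lemma 1.** *For every $E$, we have $\Theta_L(E)\subset R_L\,\mathrm{Lip}(\mathcal X)$.*

The next two results measure how much of this Lipschitz ball MPNNs fill. A class *shatters* a finite set *with margin $\beta$* if it realizes every function from that set to $\{0,\beta\}$.

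**Proposition 1 (Shattering).** *Let $1\le j\le L$ and $\sigma=\sigma(E)$. Let $m_0,\dots,m_{j+1}\ge64$ be even integers with $m_{t+1}\le2^{m_t/16}$. Then $\Theta_j(E)$ and $\Theta_L(E)$ shatter a set of $m_{j+1}$ finite simple attributed graphs with margin*
$$\frac{\min(1,r)}{16}\Big(\frac\theta{48}\Big)^jm_0^{-1/p}\,(m_0m_1\cdots m_j)^{1/\sigma-1},\qquad\theta=\frac1{\lceil\sqrt j\,\rceil}.\tag{3}$$
*If $j=L$, they also shatter $m_{j+1}$ DIDMs with the margin (3) for $\theta=1$.*

If $\sigma=1$, the last factor in (3) disappears, and the $m_t$ may grow like a tower at no cost. If $\sigma>1$, a short random description of the input suffices to evaluate every network.

**Proposition 2 (Sketching).** *Let $E$ have type $\sigma>1$, and put $q=\sigma/(\sigma-1)$. There is a constant $a$, depending on $E,\sigma,L,p,r$, with the following property. For every integer $n\ge0$ there are a finite set $Z_n$ with $\log_2|Z_n|\le a\,2^{qn}(n+1)^a$ and a Markov kernel $Q_n$ from $\mathscr P(\mathcal H^L)$ to $Z_n$, such that every $\mathfrak M\in\Theta_L(E)$ has a decoder $D:Z_n\to\mathbb R$ with*
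$$\mathbb E_{z\sim Q_n(\nu)}|D(z)-\mathfrak M(\nu)|\le a\,2^{-n}\qquad\text{for all }\nu.$$

The kernel does not depend on the network, and the exponent $q$ does not depend on the depth. The three statements are proved in Appendices A, C and D.

## 5 Theoretical Applications

**The Generalization Theorem.** Draw $N$ independent samples from a Borel probability measure on $\mathcal X\times\{0,1\}^K$. For a loss $\mathcal E$, let $\mathcal R(\mathfrak M)$ and $\hat{\mathcal R}(\mathfrak M)$ be the expectation and the sample mean of $\mathcal E(\mathfrak M(\nu),y)$.

To state two-sided bounds we take $K=1$ and $\mathcal E(u,y)=|u-y|$, and define
$$\mathrm{gap}_N(\mathcal Z)=\sup_{\text{distributions}}\mathbb E\sup_{\mathfrak M\in\mathcal Z}|\mathcal R(\mathfrak M)-\hat{\mathcal R}(\mathfrak M)|.$$
The proofs of the upper bounds apply to any Lipschitz loss.

**Theorem 2 (Explicit and optimal generalization).** *Fix any distribution and $\zeta\in(0,1)$. With probability at least $1-\zeta$, every hypothesis $\mathfrak M$ for which the functions $\mathcal E(\mathfrak M(\cdot),y)$ are $C_{\mathcal E}$-Lipschitz and bounded by $B_{\mathcal E}$ satisfies*
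$$|\mathcal R(\mathfrak M)-\hat{\mathcal R}(\mathfrak M)|\le C^LC_{\mathcal E}\,\rho(N)+B_{\mathcal E}\left(\frac{2^{1+K/2}}{N^{1/4}}+\sqrt{\frac{2\ln(1/\zeta)}N}\right).$$
*Moreover, $\mathrm{gap}_N(\mathrm{Lip}(\mathcal X))\approx\rho(N)$. Under the absolute loss, every learning rule has, on some distribution, expected risk at least $\inf_{\mathrm{Lip}(\mathcal X)}\mathcal R+C^{-L}\rho(N)$. For $\mathcal X=\mathcal{WL}$, the lower bounds hold on finite simple graphs.*

**The Dichotomy.** By Theorem 2, no argument that uses only boundedness and Lipschitz continuity in the DIDM mover's distance can give a better rate. The next theorem says exactly when the structure of MPNNs can.

**Theorem 3 (Generalization dichotomy).** *Let $E$ be any infinite-dimensional Banach space. On both input spaces the following hold.*

1. *If $\sigma(E)=1$, then $\mathrm{gap}_N(\Theta_L(E))\approx\rho(N)$ for all $L$ and $N$.*
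2. *If $\sigma(E)>1$, then for every fixed $L$, as $N\to\infty$,*
$$\mathrm{gap}_N(\Theta_L(E))=(\log N)^{-(1-1/\sigma(E))+o(1)}.$$

For the classical norms and fixed depth, the rates are as follows.

| Hypothesis class | Worst-case rate |
|---|---|
| All Lipschitz functions | $\Theta\big((\log^{(L+1)}N)^{-1/p}\big)$ |
| MPNNs, $\ell_1$ or $\ell_\infty$ features | $\Theta\big((\log^{(L+1)}N)^{-1/p}\big)$ |
| MPNNs, $\ell_s$ features, $1<s\le2$ | $(\log N)^{-(1-1/s)+o(1)}$ |
| MPNNs, $\ell_s$ features, $2\le s<\infty$ | $(\log N)^{-1/2+o(1)}$ |

Both theorems are proved in Appendix E.

## 6 Discussion

At fixed width all norms are equivalent, so the norm in which one controls Lipschitz constants may look like a matter of convenience. For guarantees that are uniform in the width, it decides whether each layer costs another logarithm.

Our rates are worst-case and very slow, and the factorial gain of graphons is visible only at enormous sample sizes. The lower bounds show that practical guarantees must restrict the data or the networks further. We have not determined the base of the factor $C^L$, nor the lower-order term in the second part of Theorem 3.

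## Appendix A. Basic Metric Properties

Put $\Lambda_t=2^t\max(1,2r)$. Following Pele and Werman (2008), we scale the mass penalty with the diameter. Let $\bar d_0=d_0$ and
$$\overline{\mathbf{OT}}_t(\mu,\nu)=\inf_\pi\int\bar d_t\,\mathrm d\pi+\Lambda_t\big|\|\mu\|-\|\nu\|\big|,\qquad\bar d_{t+1}=\bar d_t+\overline{\mathbf{OT}}_t.$$

**Lemma 2.** *The function $\bar d_t$ is a metric of diameter at most $\Lambda_t$. We have $d_t\le\bar d_t\le\Lambda_td_t$ and $\mathbf{OT}_{d_t}\le\overline{\mathbf{OT}}_t\le\Lambda_t\mathbf{OT}_{d_t}$. There is an isometric embedding $\iota_t$ of $(\mathcal H^t,\bar d_t)$ into the ball of radius $\Lambda_t$ of a Banach space, such that*
$$\overline{\mathbf{OT}}_t(\mu,\nu)=\Big\|\int\iota_t\,\mathrm d\mu-\int\iota_t\,\mathrm d\nu\Big\|.\tag{4}$$

*Proof.* The inequalities and the diameter bound follow by induction, since $\overline{\mathbf{OT}}_t\le\Lambda_t$. Suppose that $\bar d_t$ is a metric, and adjoin a point $*$ at distance $\Lambda_t$ from all others. For $\|\mu\|\le\|\nu\|$, the quantity $\overline{\mathbf{OT}}_t(\mu,\nu)$ is the ordinary transport cost between $\mu+(\|\nu\|-\|\mu\|)\delta_*$ and $\nu$. By Kantorovich–Rubinstein duality it equals $\sup_{g\in\mathcal G}\int g\,\mathrm d(\mu-\nu)$, where $\mathcal G$ consists of the $1$-Lipschitz functions on $\mathcal H^t$ bounded by $\Lambda_t$.

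Take $\iota_t(\alpha)=(g(\alpha))_{g\in\mathcal G}\in\ell_\infty(\mathcal G)$. It is isometric because $\mathcal G$ contains the distance functions. Its range is compact, so the integrals exist and (4) holds. Hence $\bar d_{t+1}$ is a metric. ∎

We use the volumetric bound: for $\eta\le1$, the unit ball of an $m$-dimensional normed space splits into at most $(5/\eta)^m$ Borel sets of diameter at most $\eta$. The next estimate is standard.

**Lemma 3.** *For $\eta\le1$, the space $(\mathcal H^1,\bar d_1)$ splits into at most $2^{C\eta^{-p}}$ Borel sets of diameter at most $\eta$.*

*Proof.* Subdivide a cube containing $\mathbb B$ dyadically, and let $\mu^{(i)}\in\mathbb R^{2^{ip}}$ list the masses of the cells of generation $i$. Extend $g\in\mathcal G$ to the cube and telescope over its values at the cell centers. This gives
$$\overline{\mathbf{OT}}_0(\mu,\nu)\le C2^{-n}+C\sum_{i=0}^n2^{-i}\|\mu^{(i)}-\nu^{(i)}\|_1.$$
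Record each $\mu^{(i)}$ up to $\ell_1$-distance $4^{i-n}$. Measures with equal records are within $C2^{-n}$. The logarithm of the number of records is at most $\sum_{i\le n}2^{ip}\log_2(5\cdot4^{n-i})\le C2^{np}$. Take $2^{-n}$ of order $\eta/C$, and also split the factor $\mathbb B$ into sets of diameter at most $\eta/2$. ∎

**Proof of Lemma 1.** By induction $\|\mathfrak h_t\|\le R_t-1$, and so $|\mathfrak M|\le R_L$. If $\mathfrak h_t$ is $R_t$-Lipschitz, integrating against a coupling gives
$$\Big\|\int\mathfrak h_t\,\mathrm d\mu-\int\mathfrak h_t\,\mathrm d\nu\Big\|\le R_t\,\mathbf{OT}_{d_t}(\mu,\nu).$$
Thus $\mathfrak h_{t+1}$ is $R_t$-Lipschitz too. Induction from the $1$-Lipschitz map $\mathfrak h_0$ gives the inequality for $t=L$, which proves the claim. ∎

## Appendix B. Covering the Spaces of DIDMs and Graphon-Signals

Fix $\epsilon\in(0,1]$ and a large constant $A=A(p,r)\ge40p$. In this appendix write $T_s=T_s(A\epsilon^{-p})$ and $\eta_s=\epsilon/s!$. Since $\log_2T_s\ge2^{s-1}A\epsilon^{-p}$, we have
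$$\eta_{s+1}^{-p}\le T_s^{1/4}\qquad(s\ge1).\tag{5}$$

### B.1 DIDMs

**Lemma 4.** *The space $\mathscr P(\mathcal H^L)$ is covered by at most $T_{L+1}$ sets of diameter at most $C^L\epsilon$.*

*Proof.* Suppose that $\mathcal H^t$ splits into $k_t\le T_t^{1/4}$ Borel sets of $\bar d_t$-diameter at most $\epsilon_t$. Lemma 3 gives this for $t=1$ with $\epsilon_1=\epsilon$. Classify measures by their mass vectors on these sets, up to $\ell_1$-distance $\epsilon$. By (4), each class has diameter at most $2\epsilon_t+\Lambda_t\epsilon$. We may therefore take
$$\epsilon_{t+1}=3\epsilon_t+\Lambda_t\epsilon,\qquad k_{t+1}\le k_t(5/\epsilon)^{k_t}.$$
By (5), $\log_2k_{t+1}\le T_t/4$ for large $A$, so the induction continues. The classes of measures at $t=L$ give the cover. ∎

### B.2 A Regularity Lemma

For a graphon-signal put $h_t=\iota_t\circ\gamma_t$. By Lemma 2, any two graphon-signals satisfy
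$$\|h_{t+1}(x)-h'_{t+1}(x')\|=\|h_t(x)-h_t'(x')\|+\|Wh_t(x)-W'h_t'(x')\|.\tag{6}$$

Given a finite Borel partition $\mathcal P$ of $[0,1]$, let $\Pi$ denote averaging over its classes; null classes play no role. Define the seminorm
$$\mathrm{osc}_{\mathcal P}(h)=\big(\mathbb E\|h(x)-h(x')\|^2\big)^{1/2},$$
where $x$ is uniform and $x'$ is uniform in the class of $x$. Jensen's inequality and the triangle inequality give
$$\|h-\Pi h\|_{L^2}\le\mathrm{osc}_{\mathcal P}(h)\le2\|h\|_{L^2}.\tag{7}$$

**Lemma 5 (Regularity).** *Let $1\le j\le L$, and suppose that $j=L$ or $\epsilon=1$. Every graphon-signal has a partition $\mathcal P$ into at most $T_j^{1/4}$ classes with*
$$\mathrm{osc}_{\mathcal P}(h_t)\le\Lambda_0\,10^L\epsilon/\sqrt{j!}\qquad(0\le t\le L).$$

*Proof.* **The partitions.** Let $\mathcal P_1$ be the preimage under $\gamma_1$ of the partition of Lemma 3 at scale $\eta_1$. Obtain $\mathcal P_{s+1}$ from $\mathcal P_s$ by two refinements:

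- by the preimage under $\gamma_1$ of the partition of Lemma 3 at scale $\eta_{s+1}$;
- by the average of $W(x,\cdot)$ on each class of $\mathcal P_s$, rounded down to a multiple of $\eta_{s+1}$.

The numbers $k_s$ of classes satisfy $k_1\le T_1^{1/4}$ and
$$\log_2k_{s+1}\le\log_2k_s+C\eta_{s+1}^{-p}+k_s\log_2(1+1/\eta_{s+1}).$$
If $k_s\le T_s^{1/4}$, then by (5) the right side is at most $CT_s^{1/2}\le T_s/4$. Hence $k_s\le T_s^{1/4}$ for all $s$.

**The recursion.** Let $\Pi_s$ average over $\mathcal P_s$. Define the kernel $U_s(x,\cdot)=(\Pi_{s+1}-\Pi_s)W(x,\cdot)$, and let $\Delta_s=\|U_s\|_{L^2([0,1]^2)}$. Martingale differences are orthogonal, so
$$\sum_s\Delta_s^2\le1.\tag{8}$$
Since $U_s(x,\cdot)$ has mean zero on every class of $\mathcal P_s$,
$$Wh_t=W(h_t-\Pi_{s+1}h_t)+U_s(h_t-\Pi_sh_t)+W\Pi_sh_t.$$
Write $o_{t,s}=\mathrm{osc}_{\mathcal P_s}(h_t)$. By (7) and Cauchy–Schwarz, the first two terms have $L^2$ norms at most $o_{t,s+1}$ and $\Delta_so_{t,s}$. The third varies by at most $\Lambda_t\eta_{s+1}$ on each class of $\mathcal P_{s+1}$. Now (6) and (7) give
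$$o_{t+1,s+1}\le3o_{t,s+1}+2\Delta_so_{t,s}+\Lambda_t\eta_{s+1}.\tag{9}$$

**Solving the recursion.** Put $\omega_1=\epsilon$ and $\omega_{s+1}=\Delta_s\omega_s+\eta_{s+1}$. We claim that
$$o_{t,s}\le\Lambda_05^t\omega_s$$
for $1\le t\le s$, and for all $t,s\ge1$ if $\epsilon=1$.

*Induction Base.* By construction $o_{1,s}\le\eta_s\le\omega_s$. If $\epsilon=1$, then also $o_{t,1}\le\Lambda_t\le\Lambda_05^t\omega_1$.

*Induction Step.* The bounds at $(t,s+1)$ and $(t,s)$ make the right side of (9) at most
$$\Lambda_05^t(3\omega_{s+1}+2\Delta_s\omega_s+\eta_{s+1})\le\Lambda_05^{t+1}\omega_{s+1}.$$

By (8) and the inequality of arithmetic and geometric means, a product of $n$ of the $\Delta_i$, with distinct indices, is at most $n^{-n/2}\le(n!)^{-1/2}$. Therefore
$$\omega_j=\sum_{s=1}^j\eta_s\prod_{i=s}^{j-1}\Delta_i\le\sum_{s=1}^j\frac{\epsilon}{s!\sqrt{(j-s)!}}\le\frac{\epsilon}{\sqrt{j!}}\sum_{s=1}^j\binom js^{1/2}\le\frac{2^j\epsilon}{\sqrt{j!}}.$$
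Take $\mathcal P=\mathcal P_j$. The case $t=0$ follows from $o_{0,j}\le o_{1,j}$. ∎

### B.3 Graphon-Signals

**Lemma 6.** *Under the assumptions of Lemma 5, $\mathcal{WL}$ is covered by at most $T_{j+1}$ sets of $\delta^L$-diameter at most $C^L\epsilon/\sqrt{j!}$.*

*Proof.* Let $k=\lfloor T_j^{1/4}\rfloor$ and $\eta=\eta_j$, and let $\omega$ be the bound in Lemma 5. For each graphon-signal choose such a partition $P_1,\dots,P_k$, allowing empty classes. Record

- the class measures $\lambda_i$, up to $\eta/k$;
- the averages $w_{il}$ of $W$ on $P_i\times P_l$, up to $\eta$;
- the averages of $f$ on the classes, up to Euclidean distance $\eta$.

Averages over null sets are set to zero. By (5), a record takes at most $Ck^2\log_2(Ck/\eta)\le T_j$ bits for large $A$. It remains to compare two graphon-signals with the same record.

Let $\pi=\sum_i\min(\lambda_i,\lambda'_i)\,\mathrm{Unif}(P_i)\otimes\mathrm{Unif}(P'_i)$. Both its marginals are at most Lebesgue measure. Put
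$$a_t=\int\|h_t(x)-h_t'(x')\|\,\mathrm d\pi(x,x').$$
Applying (7) to $f$ and $f'$ gives $a_0\le2\omega+\eta$. If $\bar h_l$ denotes the mean of $h_t$ on $P_l$, Jensen's inequality gives
$$\sum_l\min(\lambda_l,\lambda_l')\|\bar h_l-\bar h'_l\|\le a_t.\tag{10}$$

For $t<L$, (6) shows that $\mathrm{osc}_{\mathcal P}(Wh_t)\le\omega$. By (7), $Wh_t$ is then within $2\omega$ of $\Pi W\Pi h_t$ in $L^1$. The latter function equals $\sum_lw_{il}\lambda_l\bar h_l$ on $P_i$. By (10) and the agreement of the records, this value differs from its primed counterpart by at most $a_t+2\Lambda_t\eta$. Hence (6) yields
$$a_{t+1}\le2a_t+4\omega+2\Lambda_t\eta.$$
Finally, (4) and (10) give
$$\delta^L\le\Big\|\int h_L-\int h_L'\Big\|\le a_L+\Lambda_L\eta\le C^L(\omega+\eta).\qquad∎$$

**Proof of the upper bounds in Theorem 1.** Let $n=\log^{(L+1)}N$. If $n\ge A$, then $J=L$ and $N=T_{L+1}(n)$. Apply Lemmas 4 and 6 with $\epsilon=(A/n)^{1/p}$ and $j=L$.

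If $n<A$, then $n^{-1/p}$ is bounded below, and the diameter bound $\Lambda_L$ settles the case of DIDMs. For graphon-signals, fix an integer $b$ with $T_b(1)\ge A$, and put $j=J-b-2$. If $j<1$, then $J$ is bounded and the diameter bound again suffices. Otherwise $T_{j+1}(A)\le T_{J-1}(1)\le N$. Lemma 6 with $\epsilon=1$ now applies, and $J!/j!\le L^{b+2}\le C^L$. ∎

## Appendix C. Shattering Attributed Graphs

**Proof of Proposition 1.**

*Codes.* By a volume argument, there is a set $I_0\subset\mathbb B$ of $m_0$ points at mutual distances at least $rm_0^{-1/p}$. Given $I_t$ of size $m=m_t$, choose $I_{t+1}\subset\{\pm1\}^{I_t}$ of size $m_{t+1}$, such that every vector has sum zero and distinct vectors satisfy $|\langle x,x'\rangle|\le m/2$.

To do so, pick vectors $(a,-a)$ greedily, with $a\in\{\pm1\}^{m/2}$. By Hoeffding's inequality, each choice excludes at most a fraction $2e^{-m/16}$ of the candidates. We obtain at least $\frac12e^{m/16}\ge2^{m/16}$ vectors.

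For $t\le j$, take vectors $(v^t_i)_{i\in I_t}$ as in (2), and let $V_t$ be their span. For distinct $x,x'\in I_{t+1}$ and signs $u,u'$, the vectors $ux$ and $u'x'$ differ in at least $m_t/4$ coordinates. Hence
$$\Big\|\frac1{m_t}\sum_{i\in I_t}\big(ux(i)-u'x'(i)\big)v_i^t\Big\|\ge\tfrac14m_t^{1/\sigma-1}.\tag{11}$$

*Graphs.* For $z\in I_{j+1}$, let $G_z$ have the nodes
$$(x,u)=(x_0,\dots,x_j,u_1,\dots,u_j),\qquad x_t\in I_t,\quad z(x_j)=1,\quad u_t\in\{\pm1\}.$$
The attribute of a node is $x_0$. The weight between $(x,u)$ and $(y,w)$ is
$$W=\frac12+\frac16\,\mathrm{Im}\prod_{t=1}^j\big(1+\mathrm i\theta u_t\,x_t(y_{t-1})\big)\big(1+\mathrm i\theta w_t\,y_t(x_{t-1})\big).$$
The product is symmetric and has modulus $(1+\theta^2)^j\le e<3$. The weights are therefore symmetric rational numbers in $(0,1)$.

The coordinates of a uniform node $(y,w)$ are independent. Averaging over $w$ turns the second factor of every pair into $1$. Averaging over $y_{t'-1}$ then does the same to the first factor with index $t'$, because $x_{t'}$ has sum zero. Thus, for every $z$,
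$$\mathbb E\big[W\mid y_{t-1}=i\big]=\frac12+\frac\theta6\,u_t\,x_t(i)\qquad(1\le t\le j).\tag{12}$$

To make $G_z$ simple, choose an even $n$ such that all numbers $nW$ are integers, and replace each node by $n$ copies. Between two blocks put an $nW$-regular bipartite graph. Inside a block put an $nW$-regular simple graph, using the diagonal weight. This does not change the DIDM.

*Networks.* Suppose that sets $S_i$ in a normed space are at mutual distances at least $2b$, with $b\le1$, and let $\|v_i\|\le1$. The map
$$a\mapsto\sum_i\big(b-\mathrm{dist}(a,S_i)\big)_+v_i\tag{13}$$
is bounded by $1$ and equals $bv_i$ on $S_i$. It is also $1$-Lipschitz. Indeed, at most one term is nonzero at any point, and if distinct terms $i,l$ are active at $a,a'$, the values differ by at most $2b-\mathrm{dist}(a,S_i)-\mathrm{dist}(a',S_l)\le\|a-a'\|$.

Set $b_0=\frac12\min(1,r)m_0^{-1/p}$ and $b_t=\frac\theta{48}b_{t-1}m_{t-1}^{1/\sigma-1}$. We construct updates, independent of $z$, under which the node $(x,u)$ has the feature $b_tv^t_{x_t}$ at layer $t$.

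*Induction Base.* Apply (13) to the points of $I_0$.

*Induction Step.* By (12), the aggregated vector at layer $t$ is
$$\frac{b_{t-1}}{m_{t-1}}\sum_{i\in I_{t-1}}\Big(\frac12+\frac\theta6u_tx_t(i)\Big)v^{t-1}_i.$$
Group these vectors by $x_t$. By (11), the groups are at mutual distances at least $2b_t$. Let $\varphi_t$ be the map (13), applied to its second argument.

Any further layers return their first argument. The pooled vector of $G_z$ is
$$\frac{b_j}{m_j}\sum_{i\in I_j}(1+z(i))v_i^j.$$
By (11), these vectors are at mutual distances at least $2\beta$, where $\beta=\frac18b_jm_j^{1/\sigma-1}$ is the margin (3). A readout of the form (13), with scalars in $\{0,1\}$ in place of the $v_i$, realizes any pattern.

*DIDMs.* Let $j=L$. Put $\alpha_0(i)=i$, fix any $\alpha^*_t\in\mathcal H^t$, and for $x\in I_{t+1}$ define
$$\mu_x=\frac1{m_t}\sum_{i\in I_t}(1+x(i))\,\delta_{\alpha_t(i)},\qquad\alpha_{t+1}(x)=(\alpha_t^*,\mu_x).$$
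The aggregated vectors now have coefficients $1+x(i)$. By (11), the same construction with $\theta=1$ shatters the DIDMs $\mu_z$, $z\in I_{L+1}$. ∎

**Lemma 7.** *Let $\sigma(E)=1$. For either space there is $\beta\in[C^{-L}\rho(N),1]$ such that $\Theta_L(E)$ and $\mathrm{Lip}(\mathcal X)$ shatter a set of at least $2N/\beta$ inputs with margin $\beta$. For $\mathcal{WL}$, these inputs are finite simple graphs.*

*Proof.* Take $j=J$ for graphon-signals and $j=L$ for DIDMs. For a large integer $n_*=n_*(p,r)\ge5$, put
$$n=\max\{n_*,\lceil\log^{(L+1)}N\rceil\},\qquad m_t=32\,T_t(n)\quad(t\le j),\qquad m_{j+1}=T_{j+1}(n)^2.$$
These numbers satisfy the assumptions of Proposition 1, since $2^{m_t/16}=T_{t+1}(n)^2\ge32\,T_{t+1}(n)$.

Divide the readouts by $R_j$. By Lemma 1 and $\delta^j\le\delta^L$, the networks then also lie in $\mathrm{Lip}(\mathcal X)$. Their margin $\beta$ is (3) divided by $R_j$. Since $\lceil\sqrt j\,\rceil^j\le C^j\sqrt{j!}$, we have $\beta\ge C^{-L}\rho(N)$.

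The definitions of $j$ and $n$ give $T_{j+1}(n)\ge N$. Also $\log_2(2/\beta)\le C(j^2+\log_2n)\le2^jn$ for large $n_*$, so $T_{j+1}(n)\ge2^{2^jn}\ge2/\beta$. Hence $m_{j+1}\ge2N/\beta$. ∎

**Proof of the lower bounds in Theorem 1.** Apply Lemma 7 with $E=\ell_1$. The shattered inputs are at mutual distances at least $\beta$, and there are more than $N$ of them. Thus $e_N(\mathcal X)\ge\beta$. ∎

## Appendix D. Sketching under Nontrivial Type

**Proof of Proposition 2.** Implied constants may depend on $E,\sigma,L,p,r$, but not on the network or on $n$. Call a family of maps on a space $X$ *sketchable* if, for some $a$ and all $n\ge0$, there is a Markov kernel $Q_n$ from $X$ to a set $Z_n$ with $\log_2|Z_n|=O(2^{qn}(n+1)^a)$, such that each member $h$ has a decoder $D_n$, with values in its target space, satisfying
$$\big(\mathbb E_{z\sim Q_n(x)}\|D_n(z)-h(x)\|^\sigma\big)^{1/\sigma}=O(2^{-n})\qquad\text{uniformly in }x.$$
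We show that the family of all feature maps $\mathfrak h_t$ is sketchable.

*Induction Base.* Round the attribute to accuracy $2^{-n}$, using $O(n+1)$ bits, and decode by $\varphi_0$.

*Induction Step.* Assume the claim for $t$. We first sketch the maps $\mu\mapsto\int\mathfrak h_t\,\mathrm d\mu$ on $\mathscr M_{\le1}(\mathcal H^t)$.

A *trial of level $i$* records a blank with probability $1-\|\mu\|$. Otherwise it draws $\alpha\sim\mu/\|\mu\|$ and records $z_i\sim Q_i(\alpha)$ and, if $i\ge1$, also $z_{i-1}\sim Q_{i-1}(\alpha)$. Decode the trial as
$$Y_i=D_i(z_i)-D_{i-1}(z_{i-1}),$$
with $D_{-1}=0$, and with $Y_i=0$ for a blank. For $i\ge1$ both terms approximate the same vector $\mathfrak h_t(\alpha)$, and $\mathfrak h_t$ is bounded. Hence $\|Y_i\|_{L^\sigma}=O(2^{-i})$ for all $i\ge0$. The expectations telescope:
$$\Big\|\sum_{i=0}^n\mathbb EY_i-\int\mathfrak h_t\,\mathrm d\mu\Big\|=O(2^{-n}).$$

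For each $i\le n$, run $M_i=\lceil((n+1)2^{n-i})^q\rceil$ independent trials. By (1), their decoded average differs from $\mathbb EY_i$ in $L^\sigma$ by
$$O(M_i^{-1/q}2^{-i})=O\big(2^{-n}/(n+1)\big).$$
The sum of these averages thus has error $O(2^{-n})$. The number of recorded bits is
$$\sum_{i=0}^nM_i\,O\big(2^{qi}(i+1)^a\big)=O\big(2^{qn}(n+1)^{a+q+1}\big),$$
and the law of the record does not involve the network.

To sketch $\mathfrak h_{t+1}(\alpha,\mu)$, record the sketches of $\alpha$ and of $\mu$, and apply $\varphi_{t+1}$ to the two decoded vectors. The errors add, because $\varphi_{t+1}$ is $1$-Lipschitz. This completes the induction. One more averaging step at $t=L$, followed by $\psi$, proves the proposition. ∎

## Appendix E. Generalization Theorems

**Lemma 8.** *Suppose that $\mathcal Z$ shatters $M$ inputs with margin $\beta\le1$. If $M\ge2N$, then $\mathrm{gap}_N(\mathcal Z)\ge\beta/2$. If $M\ge2N/\beta$, then every learning rule has, on some distribution, expected risk at least $\inf_{\mathcal Z}\mathcal R+\beta/4$.*

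*Proof.* Let the input be uniform on the shattered set. For the first claim, give every input the label $0$. The hypothesis that equals $0$ on the sampled inputs and $\beta$ on the others has empirical risk zero and risk at least $\beta/2$.

For the second claim, assign the labels by independent fair bits. Averaged over labelings, any prediction at an unseen input has loss at least $1/2$. The rule therefore has average risk at least $\frac12(1-N/M)$. The hypothesis that equals $\beta$ times the label has average risk $\frac12(1-\beta)$. For some labeling the difference is at least $\frac12(\beta-N/M)\ge\beta/4$. ∎

**Proof of Theorem 2.** For the upper bound we use the partition argument of Xu and Mannor (2012). Let $M=\lceil2\sqrt N\rceil\le3\sqrt N$. By induction $\log^{(i)}M\ge\frac12\log^{(i)}N$ for $i\ge1$. Since $M\ge\log_2N$, we also have $\log^*M\ge\log^*N-1$. Hence $\rho(M)\le2\sqrt L\,\rho(N)$.

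Cover $\mathcal X$ by $M$ sets as in Theorem 1, take their closures, and make them disjoint. By Lemma 2 this gives a Borel partition with diameters at most $C^L\rho(N)$. Splitting also by the label gives at most $2^KM$ cells, with probabilities $\pi_i$ and empirical frequencies $\hat\pi_i$. Replacing the loss by its conditional mean on each cell, we obtain, for all admissible $\mathfrak M$ simultaneously,
$$|\mathcal R(\mathfrak M)-\hat{\mathcal R}(\mathfrak M)|\le C^LC_{\mathcal E}\,\rho(N)+B_{\mathcal E}\sum_i|\hat\pi_i-\pi_i|.$$
The sum has expectation at most $\sqrt{2^KM/N}\le2^{1+K/2}N^{-1/4}$. Changing one sample changes it by at most $2/N$, so McDiarmid's inequality gives the stated bound.

Since $1/\rho(N)\le\sqrt{(\log^*N)!}\,\log_2N\le CN^{1/4}$, taking expectations also gives $\mathrm{gap}_N(\mathrm{Lip}(\mathcal X))\le C^L\rho(N)$. The lower bounds follow from Lemmas 7 and 8. ∎

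**Proof of Theorem 3.** If $\sigma(E)=1$, the upper bound follows from Lemma 1 and the preceding proof, and the lower bound from Lemmas 7 and 8.

Now let $\sigma(E)>1$, fix $L$, and let $E$ have type $\sigma>1$. Clip the decoders of Proposition 2 to $[-R_L,R_L]$ and round them to multiples of $2^{-n}$. Every network is then uniformly within $O(2^{-n})$ of one of $2^{O((n+1)|Z_n|)}$ uniformly bounded functions $\nu\mapsto\mathbb E_{z\sim Q_n(\nu)}D(z)$. Hoeffding's inequality and a union bound give
$$\mathrm{gap}_N(\Theta_L(E))=O\Big(2^{-n}+\sqrt{(n+1)|Z_n|/N}\Big).$$
Take the largest $n$ with $a\,2^{qn}(n+1)^a\le\frac12\log_2N$. Then $|Z_n|\le\sqrt N$, and the gap is at most
$$(\log N)^{-(1-1/\sigma)}(\log\log N)^{O(1)}.$$
This holds on $\mathcal{WL}$ as well, since networks factor through $\Gamma_L$. Letting $\sigma$ approach $\sigma(E)$ proves the upper bound.

For the lower bound, apply Proposition 1 with $j=1$ and $m_2=2N$, for large $N$. For $t=1,0$, let $m_t$ be the least even integer that is at least $\max(64,16\log_2m_{t+1})$. Then $m_1=O(\log N)$ and $m_0=O(\log\log N)$. The margin (3) is therefore at least
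$$C^{-1}(\log N)^{-(1-1/\sigma(E))}(\log\log N)^{-2}.$$
Lemma 8, applied to these graphs or to their DIDMs, completes the proof. ∎
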